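# Optimal Bicriteria Approximation for Max-Min Eigenvalue Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

In max-min eigenvalue augmentation, one adds $k$ of $m$ given positive semidefinite matrices to a base matrix so as to maximize its minimum eigenvalue. Randomized rounding is known to work when the optimal increase $\Delta$ is large compared with the matrices. We determine what can be guaranteed without this assumption. Suppose that the matrices have rank at most $r$ and norm at most $W$, and let $\gamma=\min\{1,\Delta/W\}$. For every integer $j\ge1$, we find in randomized polynomial time $O(jr^{1/j}k)$ matrices that give an increase of at least $(\gamma/64)^j\Delta$, in any dimension. This tradeoff is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For $1\le j\le\ln r$, any exponent of $\gamma$ below $j+1$ requires $\Omega(jr^{1/j}k)$ matrices, and no constant multiple of $k$ permits an exponent below $1$, even in rank one. For algebraic connectivity augmentation by groups of $r$ edges, the answer is different. With $(\ln r+O(1))k$ groups we obtain $\Omega(\mathrm{OPT}^{3/2}/r^2)$ whenever $\mathrm{OPT}\le1$, and the exponent $3/2$ remains optimal for budgets up to a constant times $rk$.

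## 1. Introduction

Let $M,A_1,\dots,A_m$ be $n\times n$ positive semidefinite (PSD) matrices, and let $k<m$ be a positive integer. For $S\subseteq[m]$, write $A(S)=\sum_{i\in S}A_i$. The *max-min eigenvalue augmentation* problem of Lamperski, Yang & Prokopyev (2025) is

$$\mathrm{OPT}:=\max_{|S|\le k}\ \lambda_{\min}(M+A(S)).\tag{1}$$

We call $\lambda_{\min}(M+A(S))-\lambda_{\min}(M)$ the *increase* of $S$, and we use the parameters

$$\Delta:=\mathrm{OPT}-\lambda_{\min}(M),\quad W:=\max_i\lambda_{\max}(A_i),\quad r:=\max_i\operatorname{rank}(A_i),\quad \gamma:=\min\{1,\Delta/W\}.$$

Two applications motivate the problem.

**Bayesian E-optimal design.** Here $M$ is a prior precision matrix, and $A_i$ is the information matrix of a batch of at most $r$ experiments. For single experiments, near-optimal designs can be computed when $k$ is a large multiple of $n$ (Allen-Zhu et al., 2021; Lau & Zhou, 2022). The prior makes the case $k<n$ meaningful, and those results do not cover it.

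**Maximum algebraic connectivity augmentation.** Here $M=L+\mathbf 1\mathbf 1^\top$ for a graph Laplacian $L$, and $A_i$ is the Laplacian of a group of candidate edges. For single edges, Kolla et al. (2010) obtain $\Omega(\mathrm{OPT}^2/d_{\max})$ with $8k$ weighted edges, where $d_{\max}$ is the maximum degree. Yalamanchili & Bhaskara (2026) obtain $\Omega(\mathrm{OPT})$ with $O(k)$ edges when every non-edge is individually available. Neither result treats groups.

**Rounding when the increase is small.** Lamperski et al. (2025) study the relaxation

$$\max\Big\{\lambda_{\min}\Big(M+\sum_i z_iA_i\Big):z\in[0,1]^m,\ \sum_i z_i\le k\Big\}.\tag{2}$$

They prove that independent rounding gives a constant-factor approximation if $\Delta=\Omega(\max_i\operatorname{tr}(A_i)\cdot\ln k)$. Recent algorithms for the higher-rank Kadison–Singer problem round with errors independent of $n$ (Jadbabaie et al., 2026; Kathuria, 2026). Their error bounds are still at least of order $W$, so they give no guarantee when $\gamma$ is small. Small $\gamma$ is common: in the graph application, it occurs whenever the best augmented graph is far from an expander.

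Since (1) contains set cover, a guarantee for all instances must allow some larger number $Bk$ of matrices. We call $B$ the *budget factor*. For diagonal matrices, $B=O(1+\ln r)$ gives a constant-factor approximation whatever the value of $\gamma$ (Chen et al., 2016). For general matrices, oversampling a solution of (2), as in Ahlswede & Winter (2002), gives a constant factor with $B=O(\gamma^{-1}\ln n)$. On the negative side, Bansal & Xu (2026) prove that E-optimal design is inapproximable under exact partition constraints.

We ask what is possible when $B$ depends on neither $\gamma$ nor $n$. It turns out that the approximation factor must then be a power of $\gamma$, and we determine the power.

### 1.1. Summary of approach, contributions, and organization

**Approach.** We measure progress by the number of eigenvalues that are still small. Initially there are at most $kr$. We show that $O(\rho k)$ independent samples from a suitable distribution reduce this number by a factor $\rho$, while the threshold for being small drops by a factor of order $\gamma$. Take $\rho=r^{1/j}$. After $j-1$ rounds, at most $\rho k$ small eigenvalues remain. A last round removes them by randomized rounding followed by a deterministic repair.

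The lower bound forces one loss of $\gamma$ at each level of a chain of linear equations. We index the variables of each level by monomials of a fixed degree. The number of monomials, about $B^j/j!$, is what produces the matching budget factor $jr^{1/j}$.

**Contributions and organization.** Section 2 collects background. Section 3 gives the sampling inequality, and Section 4 derives the approximation guarantee (Theorem 4.1). Section 5 gives the lower bound (Theorem 5.1). Together they determine, up to an absolute constant, the budget factor needed for every rank and every exponent (Corollary 5.2). Section 6 treats groups of edges (Theorem 6.1). Proofs are in Appendix A.

## 2. Background and preliminaries

### 2.1. Results that we use

**Theorem 2.1** (Tropp, 2015, Lemma 3.5.1). *Independent bounded random symmetric matrices $Y_i$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$.*

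**Theorem 2.2** (from Halko et al., 2011, Proposition A.3). *Let $G$ be a $p\times q$ standard Gaussian matrix with $q\ge\max\{2p,4\}$. For $0<\delta\le1/6$, its $p$-th singular value is below $\delta\sqrt q$ with probability at most $(6\delta)^{q/2}$.*

A *label cover* instance consists of a bipartite multigraph $(V,E)$, an alphabet $\Sigma$, and maps $\pi_{e,v}:\Sigma\to\Sigma$ for $v\in e$. The map at the right endpoint is the identity. A labeling $(a_v)_{v\in V}$ satisfies $e=uv$ if $\pi_{e,u}(a_u)=\pi_{e,v}(a_v)$.

**Theorem 2.3** (Arora et al., 1998; Raz, 1998; Feige, 1998). *There is an integer $\kappa\ge1$ such that the following holds for every fixed $\eta\in(0,1/2]$. Among biregular instances with $|\Sigma|\le\eta^{-\kappa}$, it is NP-hard to distinguish those in which all edges can be satisfied from those in which at most an $\eta$ fraction can.*

**Theorem 2.4** (Trevisan, 2001). *Set cover with sets of size at most $r$ is NP-hard to approximate within $\ln r-O(\ln\ln r)$.*

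### 2.2. Notation and elementary facts

Let $\nu(H,\tau)$ be the number of eigenvalues of $H$ that are less than $\tau$. For $Z\succeq0$, let $\phi(Z)=Z(I+Z)^{-1}$. The function $\operatorname{tr}\phi$ is monotone. It is also subadditive, because

$$\operatorname{tr}\phi\Big(\sum_iZ_i\Big)=\sum_i\operatorname{tr}Z_i\Big(I+\sum_lZ_l\Big)^{-1}\le\sum_i\operatorname{tr}\phi(Z_i).\tag{3}$$

For $H\succ0$ and $A\succeq0$, the Woodbury formula gives

$$A^{1/2}(H+A)^{-1}A^{1/2}=\phi(A^{1/2}H^{-1}A^{1/2}).\tag{4}$$

If $F\succeq0$ has rank at most $d$, then $\Psi=H^{-1}-(H+F)^{-1}$ satisfies

$$0\preceq\Psi\preceq H^{-1},\qquad\operatorname{rank}\Psi\le d,\qquad\operatorname{tr}(H\Psi)\le d.\tag{5}$$

All inputs are rational.

## 3. Intrinsic dimension sampling inequality

In this section, assume that $A_i\preceq I$ for all $i$. Let $N\succeq0$ and $\gamma\in(0,1]$ satisfy

$$N+A(T)\succeq\gamma I\quad\text{for some unknown }T\text{ with }|T|\le k.\tag{6}$$

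The role of the dimension is played by $d=\nu(N,1)$.

**Theorem 3.1.** *For every integer $s\ge1$, one can compute, in time polynomial in $s$ and the input size, a random set $S$ with $|S|\le s$ and*

$$\mathbb E\,\nu\big(N+A(S),\gamma/32\big)\le37\,dk/s.$$

*Proof.* See Appendix A.3. □

The right-hand side does not involve $n$, $r$, or $\gamma$.

**Proof preliminaries.** Choose $F\succeq0$ of rank $d$ with $N+F\succeq I$. Define

$$H_S=N+A(S)+\tfrac{\gamma}{32}I,\qquad\Psi_S=H_S^{-1}-(H_S+F)^{-1}.$$

The *score* of $i\notin S$ is $g_i(S)=\operatorname{tr}\phi(A_i^{1/2}\Psi_SA_i^{1/2})$, and we put $g_i(S)=0$ for $i\in S$. By (5), scores lie in $[0,d]$.

**Proof outline.** The members of any set have small total score against one another.

**Lemma 3.2.** *Every $S$ satisfies $\sum_{i\in S}g_i(S\setminus\{i\})\le4d$.*

*Proof.* See Appendix A.1. □

On the other hand, $T$ has large total score against any set that leaves many small eigenvalues.

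**Lemma 3.3.** *Every $S$ satisfies $\nu(N+A(S),\gamma/32)\le5\sum_{i\in T}g_i(S)$.*

*Proof.* See Appendix A.2. □

By Lemma 3.2, a fresh sample has expected score $O(d/s)$ against $s$ samples from the same distribution. Multiplicative reweighting turns this into a bound on the average score of every index, including those in $T$. The leave-one-out argument follows Cohen et al. (2015), and the reweighting follows Clarkson (1995).

## 4. Approximation guarantee

**Theorem 4.1.** *For every integer $j\ge1$, a randomized algorithm returns a set of at most $100\,jr^{1/j}k$ matrices whose increase is at least $(\gamma/64)^j\Delta$ with probability at least $0.99$. Its running time is polynomial in $j$ and the input size.*

*Proof.* See Appendix A.6. □

For Bayesian E-optimal design with single experiments, $O(k)$ experiments therefore give an increase of $\Omega(\min\{\Delta,\Delta^2/W\})$, for every prior and every $k$.

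The last round of the algorithm uses the following repair step.

**Lemma 4.2.** *Let $z$ be feasible for (2), let $Q=\sum_iz_iA_i$, and let $N\succeq0$ satisfy $N+Q\succ0$. Suppose that some $F\succeq0$ of rank at most $d$ satisfies $Q\preceq N+F$ and $A_i\preceq N+F$ for all $i$. Then, without knowing $F$, one can find in deterministic polynomial time a set $S$ with*

$$|S|\le2k+9d\qquad\text{and}\qquad Q\preceq4(N+A(S)).$$

*Proof.* See Appendix A.4. □

The proof is a barrier argument in the manner of Batson et al. (2012) and de Carli Silva et al. (2016). Its closest relative is Lemma 4.1 of Yalamanchili & Bhaskara (2026), which returns a multiset of rank-one matrices under a trace condition. We need distinct matrices of general rank, and our potential tracks only the $d$ directions in which $Q$ exceeds $N$.

Independent rounding supplies the hypothesis $Q\preceq N+F$, and leads to the following statement.

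**Proposition 4.3.** *Under the assumptions of Section 3, a polynomial-time algorithm finds, with probability at least $1/3$, a set $S$ with*

$$|S|\le9d+(12\ln r+65)k\qquad\text{and}\qquad N+A(S)\succeq(\gamma/8)I.$$

*Proof.* See Appendix A.5. □

## 5. Matching hardness of approximation

**Theorem 5.1.** *There is an absolute integer constant $C$ with the following property. Fix integers $j\ge0$ and $B\ge1$, and a rational $0<\gamma_0\le(2B)^{-C}$. Consider instances with $\lambda_{\min}(M)=0$, $W\le1$, and*

$$r\le1+CB\binom{CB+j-1}{j-1},$$

*which means $r=1$ when $j=0$. It is NP-hard under randomized reductions to distinguish between these cases:*

1. *$\mathrm{OPT}\ge\gamma_0$.*
2. *Every $S$ with $|S|\le Bk$ has $\lambda_{\min}(M+A(S))\le\gamma_0\big((2B)^C\gamma_0\big)^{j+1}$.*

*Proof.* See Appendix A.8. □

To compare this with Theorem 4.1, fix $r$ and a real $p\ge0$. Let $B^*(r,p)$ be the least positive integer $B$ for which some randomized polynomial-time algorithm obtains an increase of $c\gamma^p\Delta$ with at most $Bk$ matrices, on all instances of rank at most $r$. The constant $c>0$ may depend arbitrarily on $r$ and $p$.

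**Corollary 5.2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $j=\lfloor p\rfloor$. With absolute implied constants,*

$$B^*(r,p)=\begin{cases}\infty,&j=0,\\ \Theta(jr^{1/j}),&1\le j\le\ln r,\\ \Theta(1+\ln r),&j>\ln r.\end{cases}$$

*Proof.* See Appendix A.9. □

For example, with budget factor $r^{0.4}$ and large $r$, the best approximation factor is of order exactly $\gamma^3$ as $\gamma\to0$. The exponent stays at $3$ until the budget factor is of order $\sqrt r$, where it drops to $2$.

**Proof outline.** The matrices are indexed by the vertex–label pairs of a label cover instance. A set $S\subseteq V\times\Sigma$ gives each vertex a list $S_v$. Call $e=uv$ *covered* if $\pi_{e,u}(S_u)$ meets $\pi_{e,v}(S_v)$. Given $D$, call $e$ *open* if it is not covered and $|S_u|+|S_v|\le D/2$. We need instances whose degree is linear in $B$, which we obtain by edge sampling, as in Laekhanukit (2014).

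**Lemma 5.3.** *There is an absolute even integer $C_1\ge100$ such that, for every fixed integer $B\ge1$, a randomized polynomial-time reduction maps 3SAT formulas to label cover instances as follows. The number $k=|V|$ is a perfect square, as large as desired. The degrees are at most $D=C_1B$, and $|\Sigma|\le(2B)^{C_1}$. If the formula is satisfiable, so is the instance. Otherwise, with probability at least $0.9$, every $S$ with $|S|\le Bk$ leaves at least $4Bk$ edges open.*

*Proof.* See Appendix A.7. □

Each edge carries variables indexed by monomials in $D$ unknowns. Each selected label imposes one linear equation on these unknowns, together with its multiples by monomials. Matching labels impose contradictory equations, which gives the matrix a lower bound on those variables. On an open edge the equations have a common solution. Evaluating the monomials there gives a vector that decays geometrically with the degree, while $M$ sees only the highest degree.

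One more level, which costs only rank one, uses a cancellation in the spirit of Arora et al. (1997). Separation of scales also drives the reduction of Bansal & Xu (2026).

## 6. Adding edges in groups

The construction behind Theorem 5.1 can be read as a design problem. Graphs admit a better tradeoff. In this section, $M=L+\mathbf 1\mathbf 1^\top$ comes from an unweighted graph, and each $A_i$ is the Laplacian of at most $r$ unweighted edges.

**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) A deterministic polynomial-time algorithm finds $S$ with $|S|\le(\ln r+40)k$ and*

$$\lambda_{\min}(M+A(S))\ge\frac c{r^2}\,\mathrm{OPT}\cdot\min\{1,\mathrm{OPT}\}^{1/2}.$$

*(b) Fix $r$, an integer $1\le B\le cr$, and constants $0\le p<1/2$ and $c'>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm guarantees $c'\,\mathrm{OPT}\cdot\min\{1,\mathrm{OPT}\}^p$ with $Bk$ groups. This holds even when the groups are disjoint sets of non-edges of a simple graph.*

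*Proof.* See Appendix A.11. □

The leading term $\ln r$ in (a) is also optimal. Represent each set of a set cover instance by a star joining its elements to a common root. By Theorem 2.4, even connectivity then requires a budget factor of $\ln r-O(\ln\ln r)$.

The algorithm first connects the graph greedily and then applies Lemma 4.2. The next lemma supplies the matrix $F$.

**Lemma 6.2.** *Let $L$ be the Laplacian of a connected unweighted multigraph. Suppose that $\nu(L,\lambda)\le kr+1$ for some $\lambda\in(0,1]$, and let $\varrho=160r/\sqrt\lambda$. Then there is a set $U$ of at most $2k$ vertices such that $x_v^2\le\varrho\,x^\top Lx$ for every vertex $v$ and every $x$ vanishing on $U$.*

*Proof.* See Appendix A.10. □

## 7. Discussion

Some large-increase condition like that of Lamperski et al. (2025) is necessary for a constant-factor approximation, even in rank one and with any constant budget factor. Without such a condition, Corollary 5.2 gives the tradeoff between budget and exponent. The two motivating applications behave differently: with a logarithmic budget factor, batches of experiments incur an exponent that grows with $r$, while groups of edges do not.

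We have not determined the leading constant in $\Theta(jr^{1/j})$, or the best polynomial dependence on $B$ in Theorem 5.1. It would also be interesting to derandomize Theorem 3.1 and to find the exponent for weighted graphs.

## A. Omitted proofs

### A.1. Proof of Lemma 3.2

Fix $i\in S$, and put

$$X=I+A_i^{1/2}(H_{S\setminus\{i\}}+F)^{-1}A_i^{1/2},\qquad Y=A_i^{1/2}\Psi_{S\setminus\{i\}}A_i^{1/2}.$$

Since $A_i\preceq I\preceq N+F$, we have $I\preceq X\preceq2I$. Applying (4) to both terms of $\Psi_S$ gives

$$A_i^{1/2}\Psi_SA_i^{1/2}=X^{-1}-(X+Y)^{-1}=X^{-1/2}\phi(X^{-1/2}YX^{-1/2})X^{-1/2}.$$

The matrix $X^{-1/2}YX^{-1/2}$ has the same eigenvalues as $Y^{1/2}X^{-1}Y^{1/2}\succeq Y/2$. Hence

$$\operatorname{tr}(A_i\Psi_S)\ge\tfrac12\operatorname{tr}\phi(Y/2)\ge\tfrac14g_i(S\setminus\{i\}).$$

Sum over $i\in S$ and use $\operatorname{tr}(A(S)\Psi_S)\le\operatorname{tr}(H_S\Psi_S)\le d$, which follows from (5). □

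### A.2. Proof of Lemma 3.3

Write $H=H_S$, $\Psi=\Psi_S$, $Y=A(T\setminus S)$, and $\widetilde Y=H^{-1/2}YH^{-1/2}$. Define

$$P_1=I-H^{1/2}(H+F)^{-1}H^{1/2}=H^{1/2}\Psi H^{1/2},$$

$$P_2=I-H^{1/2}(H+Y)^{-1}H^{1/2}=\phi(\widetilde Y).$$

Both $H+F$ and $H+Y$ dominate $\gamma I$, the latter by (6). Thus $0\preceq P_a\preceq I$ and $I-P_a\preceq H/\gamma$ for $a=1,2$.

Let $p=\nu(N+A(S),\gamma/32)$, and let $x$ be a unit vector in the span of the corresponding eigenvectors. Then $x^\top Hx\le\gamma/16$. Since $(1-\sqrt t)^2\le1-t$ on $[0,1]$, we get $\|x-P_a^{1/2}x\|\le1/4$. Therefore

$$\|P_2^{1/2}P_1^{1/2}x\|\ge\|P_2^{1/2}x\|-\|x-P_1^{1/2}x\|\ge1/2.$$

As $P_2\preceq\widetilde Y$, the matrix $P_1^{1/2}\widetilde YP_1^{1/2}$ has at least $p$ eigenvalues that are at least $1/4$. Its spectrum is that of $P_1\widetilde Y=H^{1/2}\Psi YH^{-1/2}$, and hence that of $\Psi^{1/2}Y\Psi^{1/2}$. By (3),

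$$p/5\le\operatorname{tr}\phi(\Psi^{1/2}Y\Psi^{1/2})\le\sum_{i\in T\setminus S}\operatorname{tr}\phi(\Psi^{1/2}A_i\Psi^{1/2})=\sum_{i\in T}g_i(S).\qquad\square$$

### A.3. Proof of Theorem 3.1

If $d=0$, return the empty set. Otherwise, first let $S$ be the set of indices seen in $s$ independent draws from an arbitrary distribution $\mu$. We claim that

$$\mathbb E\sum_i\mu_ig_i(S)\le\frac{4d}{s+1}.\tag{7}$$

Make $s+1$ draws, and score each against the set formed by the others. Each score has expectation equal to the left side of (7). Repeated indices score zero, so Lemma 3.2 bounds the sum of the scores by $4d$. This proves (7).

The algorithm starts with weights $w_i=1$ and runs $J=\lceil s\ln m\rceil$ iterations. In iteration $t$, it forms $S_t$ from $s$ draws from the distribution $\mu^t$ proportional to $w$. It then multiplies each $w_i$ by $1+g_i(S_t)/d$. It returns the $S_t$ that minimizes $\nu(N+A(S_t),\gamma/32)$.

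Compare one final weight with the total weight, using $2^x\le1+x\le e^x$ on $[0,1]$. For every $i$, this gives

$$(\ln2)\sum_tg_i(S_t)\le d\ln m+\sum_t\sum_l\mu^t_lg_l(S_t).$$

Sum over $i\in T$, apply Lemma 3.3, and use (7) conditionally on earlier iterations. The returned set satisfies

$$\mathbb E\,\nu(N+A(S),\gamma/32)\le\frac{5k}{\ln2}\Big(\frac{d\ln m}J+\frac{4d}s\Big)\le\frac{37dk}s.\qquad\square$$

### A.4. Proof of Lemma 4.2

Since $Q-N\preceq F$, the matrix $Q-N$ has at most $d$ positive eigenvalues. Diagonalize $N$ and $Q$ simultaneously by a congruence, and keep the diagonal entries of $Q$ that exceed those of $N$. This gives a matrix $P$ with

$$0\preceq P\preceq Q,\qquad\operatorname{rank}P\le d,\qquad Q\preceq N+P.$$

Let $s=2k+9d$ and $\Phi(Z)=\operatorname{tr}(PZ^{-1})$. Start with $S=\emptyset$ and $Z=2N+Q/2$, so that $Z\succ0$ and $\Phi(Z)\le2d$. We maintain these two conditions for $s$ steps.

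In each step, let $Q_S=\sum_{i\notin S}z_iA_i$. If $Q_S=0$, then $Q\preceq A(S)$ and we stop. Otherwise put $Z'=Z-Q_S/s$. We will choose $i\notin S$, add it to $S$, and replace $Z$ by $Z'+A_i$.

At most $Q$ is subtracted in total. Thus $X\succeq2N-Q$ for $X\in\{Z,Z'\}$, and so

$$X+2P\succeq Q,\qquad X+2F\succeq N+F.\tag{8}$$

We have $P\preceq\Phi(Z)Z$, so (8) gives $Q\preceq(1+4d)Z\preceq(s/2)Z$. Hence $Z'\succeq Z/2\succ0$ and $\Phi(Z')\le4d$.

Let $a_i=\|A_i^{1/2}Z'^{-1}A_i^{1/2}\|$ and $\Psi=Z'^{-1}-(Z'+2F)^{-1}$. By (8) and $A_i\preceq N+F$, we have $a_i\le1+\operatorname{tr}(A_i\Psi)$. By (5) and (8),

$$\sum_iz_i(1+a_i)\le2k+\operatorname{tr}(Q\Psi)\le2k+\operatorname{tr}(Z'\Psi)+2\Phi(Z')\le s.\tag{9}$$

Put $q_i=\operatorname{tr}(PZ'^{-1}A_iZ'^{-1})$. Convexity of $\Phi$ and the Woodbury formula give, respectively,

$$\Phi(Z')-\Phi(Z)\le\frac1s\sum_{l\notin S}z_lq_l,\qquad\Phi(Z')-\Phi(Z'+A_i)\ge\frac{q_i}{1+a_i}.$$

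By (9), the index $i\notin S$ that maximizes $q_i/(1+a_i)$ has $\Phi(Z'+A_i)\le\Phi(Z)$. Choose that index.

The matrices $Q_S$ decrease as $S$ grows, and $Q_S\succeq Q-A(S)$. After $s$ steps, therefore,

$$0\prec Z\preceq2N+Q/2+A(S)-Q_S\preceq2N+2A(S)-Q/2.\qquad\square$$

### A.5. Proof of Proposition 4.3

Solve (2) with $N$ in place of $M$. By (6), the resulting $Q=\sum_iz_iA_i$ satisfies $N+Q\succeq\gamma I$. Let $\theta=2\ln r+6$. Form $S_0$ by including each $i$ independently with probability $\min\{1,2\theta z_i\}$, and let $\xi_i$ indicate inclusion. Then

$$Q-A(S_0)\preceq Y:=\sum_{i:\,2\theta z_i<1}(z_i-\xi_i)A_i.$$

For $a\in[0,1]$ we have $1-e^{-\theta a}\ge a/2$. Each index in this sum therefore satisfies

$$\mathbb Ee^{\theta(z_i-\xi_i)a}=e^{\theta z_ia}\big(1-2\theta z_i(1-e^{-\theta a})\big)\le1.$$

Thus $\mathbb Ee^{\theta(z_i-\xi_i)A_i}\preceq I$, and Theorem 2.1 gives $\mathbb E\operatorname{tr}e^{\theta Y}\le n$. Consequently,

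$$\mathbb E\operatorname{tr}(e^{\theta Y}-I-\theta Y)\le-\theta\,\mathbb E\operatorname{tr}Y\le2\theta^2kr.$$

Every eigenvalue of $Y$ contributes a nonnegative amount to this trace. An eigenvalue above $1$ contributes at least $e^\theta-1-\theta$. This is at least $2\theta^2r$, because $e^{\theta/2}\ge\max\{20r,\theta^2/8\}$ and $1+\theta\le\theta^2/2$. So $Y$ has at most $k$ eigenvalues above $1$ in expectation.

By Markov's inequality, with probability at least $1/3$ there are at most $3k$ such eigenvalues and $|S_0|\le6\theta k$. In that event, $Q\preceq A(S_0)+I+F'$ for some $F'\succeq0$ of rank at most $3k$. Recall also that $A_i\preceq I\preceq N+F$.

Apply Lemma 4.2 to $N+A(S_0)$ and $F+F'$. It returns $S_1$ with $|S_1|\le9d+29k$. The set $S=S_0\cup S_1$ has the claimed size, and

$$\gamma I\preceq N+Q\preceq5N+4A(S_0)+4A(S_1)\preceq8(N+A(S)).\qquad\square$$

### A.6. Proof of Theorem 4.1

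Assume $\Delta>0$, and suppose for now that we know a number $\Delta'\in[\Delta/2,\Delta]$. Subtract $\lambda_{\min}(M)I$ from $M$, and divide all matrices by $\max\{W,\Delta'\}$. Then $A_i\preceq I$, and an optimal set $T$ satisfies $M+A(T)\succeq\gamma'I$, where $\gamma'=\min\{1,\Delta'/W\}\ge\gamma/2$.

Let $\rho=r^{1/j}$ and $\tau_t=\gamma'(\gamma'/32)^t$. We construct sets $S_0\subseteq\dots\subseteq S_{j-1}$ such that

$$N_t:=(M+A(S_t))/\tau_t\quad\text{satisfies}\quad\nu(N_t,1)\le kr/\rho^t.\tag{10}$$

The set $S_0=\emptyset$ works, since $\operatorname{rank}A(T)\le kr$.

Given $S_t$, treat the matrices already selected as zero. Since $\tau_t\le1$, we have $N_t+A(T\setminus S_t)\succeq\gamma'I$, so (6) holds. Also, every $S$ disjoint from $S_t$ satisfies

$$M+A(S_t\cup S)\succeq\tau_t(N_t+A(S)).\tag{11}$$

Apply Theorem 3.1 with $s=\lceil74\rho k\rceil$. With probability at least $1/2$, its output satisfies $\nu(N_t+A(S),\gamma'/32)\le\nu(N_t,1)/\rho$. By (11), the set $S_{t+1}=S_t\cup S$ then satisfies (10).

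Finally, apply Proposition 4.3 to $N_{j-1}$, for which $d\le\rho k$. By (11), the final minimum eigenvalue is at least $\tau_{j-1}\gamma'/8$. In the original scale, the increase is at least

$$4\Delta'(\gamma'/32)^j\ge2\Delta(\gamma/64)^j.$$

Since $\ln r\le j\rho/e$, the number of matrices is at most

$$75(j-1)\rho k+9\rho k+(12\ln r+65)k\le80j\rho k.$$

The success of each round can be checked, so $O(\ln(2j))$ attempts per round give success probability $0.99$.

To find $\Delta'$, note that $\Delta\le kW$. Also, $\Delta$ is a difference of distinct eigenvalues of rational matrices of polynomial encoding length, so root separation gives $\Delta\ge2^{-\mathrm{poly}}$. Try the polynomially many powers of two in this range, and return the best set within the budget.

Only the normalization, the solution and sampling probabilities in Appendix A.5, and the matrix $P$ in Appendix A.4 may be irrational. (A rational $F$ comes from diagonalizing $I-N$ by a rational congruence.) Polynomially many bits suffice for these. Rounding $P$ upward preserves $Q\preceq N+P$ and gives $\Phi\le2(d+1)$, at a cost of nine more steps. The spare factor of two and the spare budget absorb the errors. □

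### A.7. Proof of Lemma 5.3

Let $\beta=256B$, and apply Theorem 2.3 with $\eta=\beta^{-6}$. Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph between the copies. The instance becomes regular. Its value is unchanged, as one sees by choosing a random copy of each vertex. Taking disjoint copies of the instance makes $k=|V|$ a large perfect square.

Let $C_0=8(6\kappa+2)$. Sample $h=C_0Bk$ edges independently and uniformly. Delete every sampled edge that shares an endpoint with more than $400C_0B$ other sampled edges, and output the remaining edges. Their degrees are at most $D=C_1B$, where $C_1=401C_0$. Satisfiability is preserved.

A sampled edge meets at most $4h/k=4C_0B$ others in expectation. Two applications of Markov's inequality show that, with probability at least $0.96$, at most $h/4$ edges are deleted.

Now suppose that the value is at most $\eta$, and fix $S$ with $|S|\le Bk$. Before sampling, the average of $|S_u|+|S_v|$ over edges is at most $2B$. So this sum exceeds $\beta^2$ on at most a $2B/\beta^2$ fraction of the edges. Choosing a random label from each nonempty list satisfies each remaining covered edge with probability at least $\beta^{-4}$. The covered fraction is therefore at most

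$$2B/\beta^2+\beta^4\eta\le1/\beta.$$

The probability that at least $h/4$ sampled edges are covered is then at most $2^h\beta^{-h/4}\le\beta^{-(6\kappa+2)Bk}$. The number of sets $S$ is at most

$$\sum_{t\le Bk}\binom{k|\Sigma|}t\le|\Sigma|^{Bk}(1+1/|\Sigma|)^{k|\Sigma|}\le e^k|\Sigma|^{Bk},\tag{12}$$

which is at most $\beta^{(6\kappa+1)Bk}$. Except with probability $1/256$, every $S$ thus covers fewer than $h/4$ sampled edges.

Finally, the sum of $|S_u|+|S_v|$ over the output edges is at most $DBk$. So at most $2Bk\le h/4$ of them have $|S_u|+|S_v|>D/2$. At least $h/4\ge4Bk$ edges remain open. □

### A.8. Proof of Theorem 5.1

Take an instance from Lemma 5.3. Let $\sigma_v=1$ on the left side and $\sigma_v=-1$ on the right side. Let $\epsilon\in(0,1]$ be a rational number, chosen at the end. Below, $\operatorname{poly}(B)$ denotes a quantity bounded by $(2B)^{O(1)}$, with an absolute exponent.

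**Auxiliary vectors.** For $i=(v,a)\in V\times\Sigma$, define $w_i\in\mathbb R^{(E\times\Sigma)\sqcup V}$ by

$$w_i^\top y=\sigma_v\sum_{e\ni v}y_{e,\pi_{e,v}(a)}+y_v-\frac1k\sum_{u\in V}y_u.$$

Note that $\|w_i\|^2\le D+1$. Draw independent standard Gaussian vectors $g_b\in\mathbb R^D$ for $b\in\Sigma$. Also draw a matrix $G:\mathbb R^E\to\mathbb R^{(E\times\Sigma)\sqcup V}$ with independent $\mathcal N(0,1/k)$ entries. Put $\delta=1/(12|\Sigma|)$. For large $k$, the following hold together with probability at least $0.95$.

- **(G1)** All $\|g_b\|_1$ and $\|G^\top w_i\|$ are at most $\operatorname{poly}(B)$.
- **(G2)** Any at most $D/2$ of the $g_b$, taken as rows, have least singular value at least $\delta\sqrt D$.
- **(G3)** Let $S\ne\emptyset$ have size at most $Bk$ and leave at least $4Bk$ edges open. Let the rows of $O_S$ be an orthonormal basis of $\operatorname{span}\{w_i:i\in S\}$. Then $O_SG$, restricted to the columns of open edges, has least singular value at least $\delta$.

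For (G1), Markov's inequality gives $\sum_b\|g_b\|^2\le100D|\Sigma|$ with probability $0.99$. Since $|E|\le Dk$, the chi-square tail bound gives $\|G^\top w_i\|^2\le4D\|w_i\|^2$ for all $i$, except with probability $k|\Sigma|e^{-Dk/2}$.

For (G2), Theorem 2.2 bounds the failure probability by $(6\delta|\Sigma|)^{D/2}=2^{-D/2}$. In (G3), each matrix is Gaussian, with at most $Bk$ rows and at least $4Bk$ columns. Theorem 2.2 and (12) bound the failure probability by $e^k|\Sigma|^{Bk}(6\delta)^{2Bk}\le(e/4)^k$.

Round $G$ and the $g_b$ to rationals with inverse-polynomial error. The three properties persist with $\delta/2$ in place of $\delta$. We use the rounded values from now on.

**The instance.** A vector $x$ has one coordinate $x_*$, and coordinates $x_{e,\mu}$ for $e\in E$ and multi-indices $\mu\in\mathbb Z_{\ge0}^D$ with $|\mu|\le j$. Write $x_0=(x_{e,0})_{e\in E}$, and let $1_l$ be the $l$-th unit multi-index. Define

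$$x^\top Mx=\epsilon^2\sum_e\sum_{|\mu|=j}x_{e,\mu}^2,$$

and, for $i=(v,a)$,

$$x^\top A_ix=\Big(w_i^\top Gx_0-\frac{\epsilon x_*}{\sqrt k}\Big)^2+\sum_{e\ni v}\sum_{|\mu|<j}\Big(\sum_{l=1}^D[g_{\pi_{e,v}(a)}]_l\,x_{e,\mu+1_l}-\sigma_v\epsilon x_{e,\mu}\Big)^2.\tag{13}$$

Then $\lambda_{\min}(M)=0$. Counting squares gives $\operatorname{rank}A_i\le1+D\binom{D+j-1}{j-1}$. Different edges use disjoint coordinates in the second term, and each shift $\mu\mapsto\mu+1_l$ acts as a contraction. So (G1) gives

$$\|A_i\|\le(\|G^\top w_i\|+1)^2+(\max_b\|g_b\|_1+1)^2\le\operatorname{poly}(B).$$

**Case 1.** Suppose that a labeling satisfies all edges, and let $T$ be its set of $k$ vertex–label pairs. Then $\sum_{i\in T}w_i=0$. By Cauchy–Schwarz, the first terms of (13) sum over $T$ to at least $\epsilon^2x_*^2$.

For each $e$ and $|\mu|<j$, the two endpoints of $e$ contribute squares of the form

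$$(t-\epsilon x_{e,\mu})^2+(t+\epsilon x_{e,\mu})^2\ge2\epsilon^2x_{e,\mu}^2.$$

The matrix $M$ accounts for $|\mu|=j$. Hence $M+A(T)\succeq\epsilon^2I$.

**Case 2.** Suppose that every $S$ with $|S|\le Bk$ leaves at least $4Bk$ edges open. Fix such an $S$, which we may assume is nonempty, and let $E_S$ be its set of open edges. We construct a vector on which every square belonging to $S$ vanishes.

For $e\in E_S$, $v\in e$, and $b\in\pi_{e,v}(S_v)$, set $y^0_{e,b}=\sigma_v$. This is consistent because $e$ is not covered. Set all other $y^0_{e,b}$ to zero, and set $y^0_v=-\deg_{E_S}(v)$. Then $\|y^0\|^2\le k\operatorname{poly}(B)$, and $w_i^\top y^0=2|E_S|/k$ for every $i\in S$. Thus

$$y=\frac{\epsilon\sqrt k}{2|E_S|}\,y^0$$

satisfies $\|y\|\le\epsilon\operatorname{poly}(B)$ and $w_i^\top y=\epsilon/\sqrt k$ for $i\in S$. By (G3), we can solve $O_SGc=O_Sy$ with $c$ supported on $E_S$ and $\|c\|\le2\|y\|/\delta$. Therefore

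$$w_i^\top Gc=\epsilon/\sqrt k\quad(i\in S),\qquad\|c\|\le\epsilon\operatorname{poly}(B).\tag{14}$$

By (G2), each $e\in E_S$ has a vector $\alpha_e\in\mathbb R^D$ with

$$g_b^\top\alpha_e=\sigma_v\quad(v\in e,\ b\in\pi_{e,v}(S_v)),\qquad\|\alpha_e\|\le2/\delta.\tag{15}$$

Put $x_*=1$. For $e\in E_S$, put $x_{e,\mu}=c_e\prod_l(\epsilon\alpha_{e,l})^{\mu_l}$, and set the other coordinates to zero. For $i\in S$, the first square in (13) vanishes by (14), and the others vanish by (15). Since $\|x\|\ge1$ and $\sum_{|\mu|=j}\alpha^{2\mu}\le\|\alpha\|^{2j}$,

$$\lambda_{\min}(M+A(S))\le x^\top Mx\le\epsilon^{2j+2}\|c\|^2(2/\delta)^{2j}\le\epsilon^2(K\epsilon^2)^{j+1}.$$

Here $K=\operatorname{poly}(B)$ is an integer, which we take large enough to bound every $\|A_i\|$ as well.

**Scaling.** Choose $C\ge C_1$ with $(2B)^C\ge16K^2$. Choose $\epsilon$ with $\gamma_0\le\epsilon^2/K\le4\gamma_0$, and divide all matrices by $K$. Then $W\le1$. Case 1 gives $\mathrm{OPT}\ge\gamma_0$. Case 2 gives the upper bound $4\gamma_0(4K^2\gamma_0)^{j+1}\le\gamma_0((2B)^C\gamma_0)^{j+1}$. □

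### A.9. Proof of Corollary 5.2

The upper bounds follow from Theorem 4.1. When $j>\ln r$, apply it with the integer $\max\{1,\lceil\ln r\rceil\}$.

In Case 1 of Theorem 5.1, an algorithm with guarantee $c\gamma^p\Delta$ obtains at least $c\gamma_0^{p+1}$. As $p<j+1$, this exceeds the bound of Case 2 once $\gamma_0$ is a small enough constant. So $B^*(r,p)>B$ whenever the rank bound in that theorem is at most $r$. This settles $j=0$.

Let $1\le j\le\ln r$ and $1\le B\le jr^{1/j}/(25C)$. Put $D=CB$, $t=5/(4r^{1/j})\le1/2$, and $u=2tD\le j/10$. The generating function for monomials gives

$$\binom{D+j-1}{j-1}\le t^{1-j}(1-t)^{-D}\le t^{1-j}e^u.$$

The rank bound is therefore at most

$$2Dt^{1-j}e^u=ue^u(4/5)^jr\le(4e^{1/5}/5)^jr\le r.$$

Since $B^*$ is a positive integer, $B^*(r,p)\ge jr^{1/j}/(25C)$.

For $j>\ln r$, take $M=0$ and diagonal $0/1$ matrices. Any positive guarantee yields a set cover, so Theorem 2.4 gives the lower bound. □

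### A.10. Proof of Lemma 6.2

We use a standard fact: if $q$ vectors have disjoint supports and Rayleigh quotients at most $\omega$, then the $q$-th smallest Laplacian eigenvalue is at most $2\omega$. It holds because each edge meets at most two of the supports.

Choose any vertex $v_1$. While the conclusion fails for the vertices chosen so far, choose a vertex at which it fails. Suppose that this produces $v_1,\dots,v_q$ with $q=2k+1$.

The Schur complement of $L$ onto these vertices is a Laplacian with weights $c_{lt}\ge0$. For $t\ge2$, some vector $x$ equals $1$ at $v_t$, vanishes at the earlier vertices, and has $x^\top Lx<1/\varrho$. Hence $\sum_{l<t}c_{lt}<1/\varrho$.

Let $h_t$ equal $1$ at $v_t$, vanish at the other chosen vertices, and be harmonic elsewhere. Then $h_t\ge0$, $\sum_th_t=\mathbf 1$, and $h_t^\top Lh_t=\sum_{l\ne t}c_{lt}$. These energies sum to less than $2q/\varrho$, so at least $k+1$ of them are at most $4/\varrho$.

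Fix such a $t$, and let $f=h_t/(h_t^\top Lh_t)$. This is the voltage of a unit current from $v_t$ to the other chosen vertices, and $f(v_t)\ge\varrho/4$. For each $a\in(0,f(v_t))$, the drops of $f$ along the edges leaving $\{f>a\}$ sum to $1$. In particular, $f$ changes by at most $1$ along any edge.

Let $s=\lfloor4/\sqrt\lambda\rfloor+1\le5/\sqrt\lambda$. The interval $(f(v_t)/2,f(v_t))$ contains $2r$ disjoint open intervals of length $2s$. For one with midpoint $a$, define $x=\max\{0,s-|f-a|\}$.

Along an edge, the squared change of $x$ is at most the drop of $f$ times the length of the part of $(a-s,a+s)$ that the edge crosses. Integrating over levels gives $x^\top Lx\le2s$. A path from $v_t$ to another chosen vertex visits at least $s$ vertices with $|f-a|\le s/2$, so $\|x\|^2\ge s^3/4$. The Rayleigh quotient of $x$ is thus at most $8/s^2<\lambda/2$.

The sets $\{h_t>1/2\}$ are disjoint, so we have found $2r(k+1)$ such vectors with disjoint supports. This contradicts $\nu(L,\lambda)\le kr+1$. □

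### A.11. Proof of Theorem 6.1

**Part (a).** Assume $\mathrm{OPT}>0$, and let $T$ be optimal. Repeatedly add the group that most reduces the number of connected components. If there are $q+1$ components, some group in $T$ reduces their number by at least $q/k$. Initially $q\le kr$. We therefore reach a connected graph with a set $S_0$ of size at most $\lceil k\ln r\rceil+k$.

Let $L'=L+A(S_0)$ and $H=M+A(S_0)\succ0$. By trying powers of $1/4$, we may assume that we know $\lambda$ with $\lambda\le\min\{1,\mathrm{OPT}\}\le4\lambda$. Since $L'+\mathbf 1\mathbf 1^\top+A(T)\succeq\lambda I$, we have $\nu(L',\lambda)\le kr+1$. Take $U$ and $\varrho$ from Lemma 6.2.

Put $N=8r\varrho H$. Every $x$ vanishing on $U$ satisfies

$$(x_u-x_v)^2\le4\varrho\,x^\top L'x\le x^\top Nx/(2r)\quad\text{for all }u,v.$$

Let $F$ be a sufficiently large multiple of the coordinate projection onto $U$. Then $(e_u-e_v)^\top(N+F)^{-1}(e_u-e_v)\le1/r$ for all $u,v$. Hence $\operatorname{tr}(A_i(N+F)^{-1})\le1$, and in particular $A_i\preceq N+F$.

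Let $Q=\sum_iz_iA_i$ for an optimal solution $z$ of (2). Then $\operatorname{tr}(Q(N+F)^{-1})\le k$, so $Q-N-F$ has at most $k$ positive eigenvalues. Lemma 4.2 thus applies with $d=3k$, and returns $S_1$ with $|S_1|\le29k$. The set $S=S_0\cup S_1$ has size at most $(\ln r+31)k$, and

$$\mathrm{OPT}\cdot I\preceq M+Q\preceq M+32r\varrho H+4A(S_1)\preceq(32r\varrho+4)(M+A(S)).$$

Since $\varrho=160r/\sqrt\lambda$, this proves (a). Finite precision is handled as in Appendix A.6.

**Part (b).** Take an instance from Lemma 5.3 and an integer $\ell\ge\max\{2,|\Sigma|\}$. The base graph has a root $o$. For every $e\in E$, it has a separate star with $\ell^2$ leaves, of which $|\Sigma|$ are named $s_{e,a}$ for $a\in\Sigma$. For every $e\in E$ and $b\in\Sigma$, it has a path of $\ell$ edges from $o$ to a vertex $t_{e,b}$. These paths share only $o$.

For a left vertex $u$, the group $(u,a)$ consists of the edges $s_{e,a}t_{e,\pi_{e,u}(a)}$ for $e\ni u$. For a right vertex $v$, the group $(v,b)$ consists of the edges $t_{e,b}o$ for $e\ni v$. The groups are disjoint sets of non-edges. Each has size at most $D=C_1B$, which is at most $r$ if $c\le1/C_1$.

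*Case 1.* Add the $k$ groups of a satisfying labeling, and let $x$ vanish at $o$. On each path, the sum of squares of $x$ is at most $\ell^2$ times the energy of that path. Each vertex in the star of $e$ reaches $o$ in at most four steps, using only star edges and added edges that belong to $e$. So the sum of squares on that star is at most $4(\ell^2+1)$ times the energy of those edges. These edge sets are disjoint. By the Courant–Fischer theorem, $\mathrm{OPT}\ge1/(8\ell^2)$.

*Case 2.* Let $|S|\le Bk$, and let $e=uv$ be open, with $u$ on the left. Let $x$ equal $1$ on the star of $e$. For $b\in\pi_{e,u}(S_u)$, let $x$ increase linearly from $0$ to $1$ along the path to $t_{e,b}$. Set $x=0$ elsewhere. Since $e$ is not covered, no added edge carries energy. The total energy is at most $D/(2\ell)$, and $\|x\|^2\ge\ell^2$. Two open edges give two such vectors with disjoint supports, so the algebraic connectivity is at most $D/\ell^3$.

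For $p<1/2$ and a sufficiently large constant $\ell$, we have $c'(8\ell^2)^{-1-p}>D/\ell^3$. An algorithm as in (b) would therefore distinguish the two cases. □
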